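# Lower Bounds on Certifying the Performance of Economic MPC with Non-Monotonic Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Hu relax Lyapunov-based economic MPC by asking for a decrease only over windows of $m$ steps. This paper studies how hard it is to certify, within $\epsilon$, the best total cost that their constraints allow. The setting is the plant $x^+=u$ on the unit ball of $\mathbb R^n$, with specified quadratic tracking costs and Lipschitz, possibly nonconvex, economic costs. The certificates are linear or semidefinite programs whose constraints do not depend on the economic cost.

The parameter $\tau$ in the update law of Wang and Hu has an explicit threshold $\theta$. For $\tau<\theta$, linear programs need size $\epsilon^{-(m-1)+o(1)}$ and semidefinite programs need size $\epsilon^{-(m-1)/4+o(1)}$. This holds for every horizon $N\ge2$, even if $n=1$. Dynamic programming attains the exponent $m+2n+1$. For $\tau\ge\theta$, and for the monotonic scheme, the exponent $2n+1$ suffices. For the plain $m$-step decrease of $x^2$ on the scalar plant, with $m\ge2$, the linear exponent is exactly $m$. These bounds use no complexity hypothesis. They apply to a two-zone building with a modified tracking cost.

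## I. Introduction

Air conditioning is a standard application of economic model predictive control (MPC), because energy use is not smallest at the temperature that the occupants ask for. If the controller must reach that temperature, it can save energy only on the way. The relevant measure of performance is then the total transient cost.

Under dissipativity, a storage function bounds the cost of all competing trajectories [2], and transient optimality results are available [3], [4]. Without dissipativity, convergence can be imposed through a Lyapunov-based constraint [5], [6]. Wang and Hu [1] relax this constraint so that the decrease is required only after $m$ steps, in the spirit of the non-monotonic Lyapunov functions of [7]. Their simulations show savings that grow with $m$. Their performance theorem, however, concerns the asymptotic average cost, which is the same for all convergent trajectories. The natural improvement would be to certify how close a controller comes to the best transient cost that the constraints allow. The usual tools are dynamic programming, storage functions and occupation-measure relaxations [8].

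This paper shows that the relaxation makes these tools expensive. For the plant $x^+=u$ and Lipschitz costs, the constraints of [1] act like at least $m-1$ state dimensions whenever their parameter $\tau$ lies below an explicit threshold. No cost-independent choice of grid, basis functions or auxiliary variables removes these dimensions from a linear program. At and above the threshold, the exponent is bounded independently of $m$.

Earlier lower bounds are of a different kind. Those of Chow and Tsitsiklis [9] count queries to the problem data. Here $\epsilon^{-2n-o(1)}$ values of the cost suffice for every $m$, so that method cannot detect the effect. The work [10] proves hardness of window objectives on finite graphs and games. The works [11], [12] bound the complexity of Lyapunov functions for stability analysis. We know of no earlier lower bound on performance certificates for Lyapunov-based MPC.

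The proofs use the factorization approach of Yannakakis [13] and a theorem of Lee, Raghavendra and Steurer [14]. Arranging time in rows of length $m$ is reminiscent of grid tiling with inequalities [15], and the use of Behrend's sets [16] to enforce consistency follows [17]. The new step is to embed a general pairwise optimization problem in the constraints of [1], with a scalar state and almost no loss of accuracy.

Section II states the problem and Section III gives the upper bounds. Section IV constructs the embedding, from which Section V derives the lower bounds. Section VI treats the building example and Section VII concludes.

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise. A trajectory is $\pmb x=(x(t))_{t\ge0}$, and $y_t=\|x(t)\|^2$. Asymptotic notation is for fixed $n$ and fixed design parameters, and $\tilde O$ hides logarithmic factors.

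## II. Preliminaries and problem statement

For a predicted control sequence $\pmb u$ with states $x_0=x,x_1,\dots,x_N$, the scheme of [1] uses

$$V^\delta(x,\pmb u)=\sum_{k=0}^{N-1}\big(l(x_k,u_k)+k\delta(x_k,u_k)\big)+l_f(x_N),$$

$$J^\delta(x,\pmb u)=l(x_0,u_0)+\sum_{k=1}^{N-1}\delta(x_k,u_k)+\gamma(x_N).$$

We work under three assumptions.

**A1.** The plant is $x(t+1)=u(t)$ and the set-point is the origin. The state, input and terminal sets all equal the closed unit ball $X\subset\mathbb R^n$. The initial state is a fixed unit vector.

**A2.** The horizon is $N\ge2$ and, for some $d>0$,
$$l(x,u)=\|x\|^2+\|u\|^2,\quad \delta=d\,l,\quad \gamma(x)=d\|x\|^2,\quad l_f(x)=(1+Nd)\|x\|^2 .$$

**A3.** The economic cost satisfies $l_e(0,0)=0$ and $|l_e(x,u)-l_e(x',u')|\le\|x-x'\|+\|u-u'\|$.

With the terminal law $\kappa_f=0$, these data meet the assumptions of [1].

Fix $m\ge2$, $\beta\in(0,1]$ and $\tau\in[0,1)$, and put $W=V^\delta-\beta J^\delta$. At time $t$, Algorithm 2 of [1] applies the first input of a feasible sequence $\pmb u_t$ with

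$$V^\delta(x(t),\pmb u_t)\le\xi_t,\qquad W(x(t),\pmb u_t)\le\zeta_t .\tag{1}$$

The two bounds, which we call budgets, are updated by

$$\zeta_{t+1}=W(x(t),\pmb u_t),\qquad \xi_{t+m}=\max\{\tau\xi_t,\zeta_{t+1}\}.\tag{2}$$

Initially $\zeta_0=\xi_0=\dots=\xi_{m-1}=V_{\max}$, the largest feasible value of $V^\delta$.

Let $\mathcal A$ be the set of trajectories that (1)–(2) allow, however $\pmb u_t$ is selected. It contains the closed loop of [1] and that of every variant with the same constraints. The monotonic Algorithm 1 of [1] is obtained by putting $m=1$ and $\tau=0$, and its set is denoted by $\mathcal A_1$.

We also treat the decrease condition that motivates [1], applied to $\|x\|^2$. For $\tau\in(0,1)$, let $\mathcal M$ be the set of trajectories in $X$ with

$$y_{t+m}\le\tau y_t\quad\text{for all }t\ge0.\tag{3}$$

For any of these sets $\mathcal S$, define
$$C(\pmb x)=\sum_{t\ge0}l_e(x(t),x(t+1)),\qquad C^*=\inf_{\pmb x\in\mathcal S}C(\pmb x).$$
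The series converges because the trajectories decay exponentially (see Lemma 1).

**Definition 1.** A *linear certificate* of size $R$ and accuracy $\epsilon$ is a map $\phi:\mathcal S\to\mathbb R^R_+$ such that, for every $l_e$ satisfying A3, some $\alpha\in\mathbb R^R_+$ gives

$$|C(\pmb x)-C^*-\langle\alpha,\phi(\pmb x)\rangle|\le\epsilon\quad\text{for all }\pmb x\in\mathcal S.\tag{4}$$

In a *semidefinite certificate*, $\alpha$ and $\phi(\pmb x)$ are positive semidefinite $R\times R$ matrices. The smallest sizes are denoted by $R_{\rm lin}(\mathcal S,\epsilon)$ and $R_{\rm psd}(\mathcal S,\epsilon)$.

Clearly $R_{\rm psd}\le R_{\rm lin}$. The map $\phi$ may depend on the whole trajectory in any way, but not on $l_e$.

To see what the definition covers, consider a linear program with $R$ inequalities whose feasible set is independent of $l_e$. Suppose each trajectory is assigned a feasible point, also independently of $l_e$, at which the objective is within $\epsilon/2$ of $C(\pmb x)$. Suppose too that the optimal value is within $\epsilon/2$ of $C^*$. Then (4) holds with the slacks as $\phi$ and the optimal multipliers as $\alpha$. The same argument applies to semidefinite programs with an attained dual optimum and no duality gap.

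In terms of storage functions, a linear certificate arises when the rotated cost is a nonnegative combination of $R$ fixed nonnegative functions. A semidefinite certificate arises when it is a sum of squares in a fixed basis of $R$ functions.

## III. Dynamic programming with Lyapunov-based constraints

### A. Elimination of the predicted controls

Under A1 and A2,
$$V^\delta=\sum_{k=0}^Nv_k\|x_k\|^2,\qquad W=\sum_{k=0}^Nw_k\|x_k\|^2,$$
where $v_0=1$, $v_k=2+(2k-1)d$ for $k\ge1$, and
$$w_0=1-\beta,\qquad w_1=v_1-\beta(1+d),\qquad w_k=v_k-2\beta d\quad(k\ge2).$$
Note that $w_0\le1\le w_1$ and $w_2\ge2$. The ratios $w_k/v_k$ increase strictly with $k$. The largest is

$$\theta=\frac{w_N}{v_N}=1-\frac{2\beta d}{2+(2N-1)d}.\tag{5}$$

For $y+v_1y'\le\xi$, let $\Phi(\xi,y,y')$ be the maximum of $W$ over predictions with $\|x_0\|^2=y$, $\|x_1\|^2=y'$ and $V^\delta\le\xi$. This is a linear program in the variables $\|x_k\|^2\in[0,1]$, $k\ge2$. Hence $\Phi$ is continuous, piecewise affine, nondecreasing in $\xi$, and at most $\theta\xi$. If $\xi\le1$, the whole remaining budget is best spent on $x_N$, so

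$$\Phi(\xi,y,y')=\theta\xi-ay-by',\qquad a=\theta-w_0,\quad b=\theta v_1-w_1 .\tag{6}$$

Here $0<a<b$, since $a=\beta(1-2d/v_N)$ and $b-a=\beta d\,(1-(2+2d)/v_N)$.

From now on, $\xi_t$ and $\zeta_t$ denote the largest possible budgets. They start at $V_{\max}$ and follow

$$\zeta_{t+1}=\min\{\zeta_t,\Phi(\xi_t,y_t,y_{t+1})\},\qquad \xi_{t+m}=\max\{\tau\xi_t,\zeta_{t+1}\}.\tag{7}$$

The *tests* at time $t$ are

$$y_t+v_1y_{t+1}\le\xi_t,\qquad w_0y_t+w_1y_{t+1}\le\zeta_t .\tag{8}$$

**Lemma 1.** Suppose A1 and A2 hold, and allow also $m=1$.

(i) A trajectory in $X$ belongs to $\mathcal A$ if and only if it passes all the tests.

(ii) If the tests before time $t$ are passed, both budget sequences are nonincreasing so far, and
$$y_t\le\zeta_t\le\xi_t\le V_{\max}\max\{\tau,\theta\}^{\lfloor t/m\rfloor}.$$

(iii) A finite sequence that passes its tests, continued by zeros, belongs to $\mathcal A$.

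**Proof of Lemma 1:** (i) By induction and monotonicity, the budgets (7) dominate the budgets (2) for any choice of predictions. Thus (1) implies (8). Conversely, suppose (8) holds. Take a maximizer for $\Phi$ and shrink $x_2,\dots,x_N$ continuously until $W\le\zeta_t$. The resulting prediction satisfies (1) and realizes (7).

(ii) The sequence $\zeta_t$ is nonincreasing by (7), and so is $\xi_t$ by induction. For $t\ge m$ we have $\xi_t\ge\zeta_{t-m+1}\ge\zeta_t$, and for $t<m$ we have $\xi_t=V_{\max}\ge\zeta_t$. The tests give $\zeta_{t+1}\ge w_1y_{t+1}\ge y_{t+1}$. The last bound follows from $\Phi\le\theta\xi$.

(iii) By (ii) and $w_0\le1$, the choice $y_{t+1}=0$ always passes (8). $\Box$

### B. Upper bounds

**Theorem 1.** Suppose A1–A3 hold and let $\epsilon\to0$.

(i) $R_{\rm lin}(\mathcal A,\epsilon)=\tilde O(\epsilon^{-(m+2n+1)})$.

(ii) If $\tau\ge\theta$, then $R_{\rm lin}(\mathcal A,\epsilon)=\tilde O(\epsilon^{-(2n+1)})$. The same bound holds for $\mathcal A_1$.

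(iii) If $n=1$, then $R_{\rm lin}(\mathcal M,\epsilon)=\tilde O(\epsilon^{-m})$.

**Proof of Theorem 1:** In each case we build an acyclic graph, independent of $l_e$, whose source-to-sink paths represent members of the set. Every member $\pmb x$ will have a path $\hat{\pmb x}$ with
$$\sum_t\|x(t)-\hat x(t)\|=O(\eta\log^2(1/\eta)),$$
where $\eta$ is a mesh size. Choose $\eta$ so that this sum is at most $\epsilon/4$. The costs of $\pmb x$ and $\hat{\pmb x}$ then differ by at most $\epsilon/2$, and the shortest path has cost within $\epsilon/2$ of $C^*$.

Let $\phi(\pmb x)$ indicate the edges of $\hat{\pmb x}$. Let $\alpha$ list the edge costs, rotated by the optimal cost-to-go. These are nonnegative, and (4) follows by telescoping. So it suffices to count edges.

(i) Choose $T=O(\log(1/\eta))$ so that the bound in Lemma 1(ii) is below $2\eta^2$ at time $T$, and put $\eta'=V_{\max}T\eta\le1/2$. A node consists of a time $t\le T$, a state on a cubic grid of mesh proportional to $\eta$, and the budgets $\zeta_t,\xi_t,\dots,\xi_{t+m-1}$. The source has the state $x(0)$.

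An edge chooses a next state that passes (8) and applies (7). It then rounds the new budgets down, to zero or to a number $V_{\max}(1-\eta)^i\ge\eta^2/2$. Each node also has an edge to the sink, which represents continuation by zeros. Rounding only lowers the budgets, so all paths lie in $\mathcal A$ by Lemma 1. There are $\tilde O(\eta^{-(m+2n+1)})$ edges.

Given $\pmb x\in\mathcal A$ and $t\ge1$, obtain $\hat x(t)$ by rounding $\sqrt{1-\eta'}\,x(t)$ toward zero. For a suitable mesh,
$$(1-\eta')y_t-\frac{\eta}{w_0+w_1}\le\hat y_t\le(1-\eta')y_t .$$
Put $\sigma_t=1-\eta'+(T-t)\eta$. We claim that, while $\zeta_t\ge2\eta^2$, the rounded budgets stored at time $t$ are at least $\sigma_t$ times those of $\pmb x$. The claim implies the tests for $\hat{\pmb x}$ at each such $t\ge1$, and the tests at $t=0$ always hold.

For the induction step, let $\Phi$ and $\hat\Phi$ be the values in (7) for the two trajectories. Multiply the squared norms in a maximizer for $\Phi$ by $\sigma_t$. Then lower the first two to $\hat y_t,\hat y_{t+1}$ and raise the others so that $V^\delta$ stays constant. This does not lower $W$, because $w_k/v_k$ increases with $k$. Hence $\hat\Phi\ge\sigma_t\Phi$, unless the other squared norms all reach $1$. In that case, and also at $t=0$,
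$$\hat\Phi=w_0\hat y_t+w_1\hat y_{t+1}+\sum_{k\ge2}w_k\ge(1-\eta')\Phi+2\eta'-\eta\ge\sigma_0\Phi\ge\sigma_t\Phi .$$
If $\zeta_{t+1}\ge2\eta^2$, the new budgets are at least $\eta^2$, so rounding loses at most a factor $1-\eta$. This proves the claim.

At the first $t$ with $\zeta_t<2\eta^2$, the path goes to the sink. By Lemma 1(ii), the norms of the omitted states sum to $O(\eta\log(1/\eta))$. The earlier states contribute $O(T\eta')$.

(ii) If $\tau\ge\theta$, then $\xi_t=\tau^{\lfloor t/m\rfloor}V_{\max}$ on every trajectory. For $\mathcal A_1$ we have $\xi_t=\zeta_t$. In both cases the graph stores only one budget.

(iii) Use the grid consisting of $0$ and the numbers $\pm(1-\eta)^i$ of magnitude at least $\eta$. Obtain $\hat x(t)$ by rounding $(1-\eta)^tx(t)$ toward zero. If $\hat x(t)=0$, then $\hat x(t+m)=0$. Otherwise $|\hat x(t)|\ge(1-\eta)^{t+1}|x(t)|$. In both cases (3) is preserved. The rounded trajectory vanishes after $O(\log(1/\eta))$ steps and has the required error.

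A main node stores the time and the last $m$ states. It leads to an auxiliary node, which stores the time, the last $m-1$ states, and the largest grid magnitude allowed for the next state. From an auxiliary node one may lower this magnitude by one grid step at no cost, or accept it with either sign and pay $l_e$. The current state is available there because $m\ge2$. The graph has $\tilde O(\eta^{-m})$ nodes and bounded out-degree. $\Box$

## IV. The memory of the Lyapunov-based constraints

### A. Storing numbers in the budgets

Membership in $\mathcal A$ or $\mathcal M$ depends only on the numbers $y_t$. Call $y\in[0,1]^T$ a *prefix* if it equals $(y_1,\dots,y_T)$ for some member. In both sets a prefix may be continued by zeros. For an $h\times k$ matrix $z$, put
$$E_j(z)=\sum_{i<h}z_{ij}-(h-1)z_{hj}.$$

**Definition 2.** The set $\mathcal S$ *stores $k$ numbers* if, for every $h\ge2$, there exist

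- a length $T$ and a vector $\bar y\in(0,1)^T$ with distinct entries,
- distinct times $t(i,j)\in[T]$, for $i\in[h]$ and $j\in[k]$, with $t(i,j+1)=t(i,j)+1$,
- nonzero weights $\omega_1,\dots,\omega_h$, a vector $\chi\in\mathbb R^T$ and a linear map $L$,
- a Lipschitz vector function $g$ on a neighborhood of $\bar y$,

with the following properties.

**S1.** In that neighborhood, $y$ is a prefix if and only if $g(y)\ge0$.

**S2.** For small $z$ and $\sigma$, $g(\bar y+\Omega z+\sigma\chi)=Lz+\sigma\mathbf 1$. Here $\Omega z$ has the entry $\omega_iz_{ij}$ at time $t(i,j)$ and is zero elsewhere.

**S3.** If the rows of $z$ are equal, then $Lz=0$. If $Lz=0$, then $E_j(z)=0$ for all $j$.

**Lemma 2.** The set $\mathcal M$ stores $m$ numbers.

**Proof of Lemma 2:** Take $T=hm$ and $t(i,j)=(i-1)m+j$. Let $\bar y_{t(i,j)}=\tau^io_j$ with distinct $o_j\in(\tau,1)$. The constraint $y_m\le\tau y_0$ is strict at $\bar y$. The other constraints are
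$$g_{ij}(y)=\tau^{-i}y_{t(i,j)}-\tau^{-i-1}y_{t(i+1,j)}\ge0,\qquad i<h.$$
With $\omega_i=\tau^i$ and $\chi_{t(i,j)}=-i\tau^i$, S2 holds for $(Lz)_{ij}=z_{ij}-z_{i+1,j}$. This map satisfies S3. $\Box$

The set $\mathcal A$ needs more work. The budgets are not visible in the state, and the minimum in (7) tends to erase the differences between them. We first keep this minimum inactive, and then use it to check $m-1$ budgets at once.

**Lemma 3.** Suppose A1 and A2 hold and $\tau<\theta$. Then $\mathcal A$ stores $m-1$ numbers.

**Proof of Lemma 3:** *The deadbeat trajectory.* Let $\xi^0_t,\zeta^0_t$ be the budgets for $y_1=y_2=\dots=0$. They are positive and tend to zero. Induction on $i$ in (7) gives

$$\xi^0_{im+1}=\dots=\xi^0_{im+m-1}.\tag{9}$$

Choose $t_0\ge1$ with $\xi^0_{t_0}<1$ and $\zeta^0_{t_0+1}<\zeta^0_{t_0}$. By (6) and the monotonicity of $\xi^0_t$, we have $\zeta^0_{t+1}=\theta\xi^0_t>\tau\xi^0_t$ for all $t\ge t_0$. Let $t_*\ge t_0$ be a multiple of $m$. For $i\in[h]$ and $j\in[m-1]$, set
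$$t(i,j)=t_*+im+j,\qquad t_1=t_*+(h+1)m,\qquad T=t_1+2m .$$

*Nearby trajectories.* Write $c_t=ay_t+by_{t+1}$ and $P_t=\theta\xi_t-c_t$. Suppose $y_1,\dots,y_{T-1}$ are small. By continuity, the tests up to time $T-2$ are passed, $P_{t_0}<\zeta_{t_0}$, and
$$\xi_{t+m}=\zeta_{t+1}=\min\{\zeta_t,P_t\}\qquad(t_0\le t\le T-2).$$
Suppose in addition that

$$c_{t_0}<c_{t_0+1}<\dots<c_{t_1+1}.\tag{10}$$

Since $\xi_t$ is nonincreasing, $P_t$ decreases on this range, so $\zeta_{t+1}=P_t$ there. Consequently, for $j\in[m-1]$,

$$P_{t_1+j}=\theta^{h+1}P_{t_*+j}-\sum_{i=1}^{h+1}\theta^{h+1-i}c_{t_*+im+j},\qquad \xi_{T-1}=\min_{j\in[m-1]}P_{t_1+j}.\tag{11}$$

The first test at time $T-1$ is therefore equivalent to
$$g_j(y):=P_{t_1+j}-y_{T-1}-v_1y_T\ge0\quad\text{for all }j\in[m-1].$$

*The reference vector.* For small $\eta>0$, put $\bar y_t=\eta t$ for all $t\in[T-1]$ except $t_1+1,\dots,t_1+m$. The budgets $\xi_{t_1+j}$, $j\in[m-1]$, depend only on $\bar y_1,\dots,\bar y_{t_1}$. By (9), they differ from one another by $O(\eta)$. Starting from $o_1\in[0,\eta]$, solve
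$$ao_j+bo_{j+1}=\theta(\xi_{t_1+j}-\xi_{t_1+1}),\qquad j\in[m-1].$$
Then $o_j=O(\eta)$. The coefficient of $o_1$ in $o_j$ is $(-a/b)^{j-1}$. These coefficients are distinct, so $o_1$ can be chosen to make $o_1,\dots,o_m$ distinct.

Put $\bar y_{t_1+j}=K\eta+o_j$ for $j\in[m]$. For a large constant $K$, independent of $\eta$, these entries exceed $\eta T$, and
$$c_{t_1+1}-c_{t_1}=a(K-t_1)\eta-bo_1>0 .$$
Thus (10) holds. All the $P_{t_1+j}$ are now equal, so we may define $\bar y_T$ by $g(\bar y)=0$.

As $\eta\to0$, $\bar y_T\to\xi^0_{T-1}/v_1\in(0,1)$. For small $\eta$ the entries of $\bar y$ are therefore distinct and lie in $(0,1)$. The second test at time $T-1$ is strict for small $\eta$, because
$$(w_1/v_1)\,\xi^0_{T-1}<\theta\xi^0_{T-2}=\zeta^0_{T-1}.$$
Fix such an $\eta$. All strict inequalities persist near $\bar y$, which proves S1.

*The linear part.* Take $\omega_i=\theta^i$ for $i<h$ and $\omega_h=-(h-1)\theta^h$. Let $\chi_T=-1/v_1$ and let the other entries of $\chi$ vanish. The perturbation in S2 changes neither $P_{t_*+j}$ nor $c_{t_1+j}$. Hence (11) gives S2 with
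$$(Lz)_j=-\theta^{h+1}\big(aE_j(z)+bE_{j+1}(z)\big),\qquad E_m:=0 .$$
This system is triangular in the $E_j$ and $a>0$, so S3 follows. $\Box$

### B. Embedding a pairwise optimization problem

Fix $r\ge1$ with $s=kr\ge3$, and let $I_1,\dots,I_h$ be the two-element subsets of $[s]$. A function on the words $q\in[p]^s$ is called *pairwise* if it has the form
$$G(q)=\sum_{i=1}^hG_i(q_{I_i}),\qquad |G_i|\le1/h .$$

**Lemma 4.** Suppose $\mathcal S\in\{\mathcal A,\mathcal M\}$ stores $k$ numbers. Let $p$ be sufficiently large and put $\kappa=p^{-(r+3)}$. There are trajectories $\pmb x^q\in\mathcal S$, $q\in[p]^s$, such that for every pairwise $G$ some $l_e$ satisfying A3 gives
$$C(\pmb x^q)=\frac\kappa2G(q)\quad\text{for all }q,\qquad C^*=\frac\kappa2\min\{0,\min_qG(q)\}.$$

**Proof of Lemma 4:** *An average-free code.* For large $p$ there is an injection $B$ from $[p]^r$ into the integers in $[0,p^{r+1/2}]$ whose image contains only constant solutions of $z_1+\dots+z_{h-1}=(h-1)z_h$.

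This is Behrend's construction [16]. Take the integers with $\lambda=4r+3$ digits in base $hQ$, all digits below $Q$, and the most frequent sum of squared digits. There are at least $Q^{\lambda-2}/\lambda$ of them, all below $(hQ)^\lambda$. The equation produces no carries, and a point of a sphere is an average of points of that sphere only if they all coincide.

*Code points.* Split $[s]$ into blocks $\mathcal B_1,\dots,\mathcal B_k$ of size $r$, and fix a bijection $\nu:[p]^2\to[p^2]$. Put $\sigma=M_1p^2\kappa$ and $\Delta=M_2p^2\kappa$. The constants $M_1$, $\mu$ and $M_2$ will be chosen in this order, independently of $p$ and $G$.

A *label* at time $t=t(i,j)$ is a map $q:\mathcal B_j\cup I_i\to[p]$. It is represented by the point
$$\bar y_t+\sigma\chi_t+\omega_i\Delta B(q_{\mathcal B_j})+2\kappa\,\nu(q_{I_i}).$$
These points form the *layer* $Y_t$. They are at least $2\kappa$ apart if $M_2|\omega_i|\ge4$. For the other $t\in[T]$, let $Y_t=\{\bar y_t+\sigma\chi_t\}$. Also let $Y_0=\{1\}$ and $Y_{T+1}=\{0\}$.

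*The cost.* The *edges* are $(1,0)$, $(0,0)$ and the pairs in $Y_t\times Y_{t+1}$ for $0\le t\le T$, with one restriction. Between times $t(i,j)$ and $t(i,j+1)$, the two labels must agree on $I_i$.

Write $\mathbf 1^\top Lz=\sum_{i,j}\lambda_{ij}z_{ij}$. An edge that ends at a label $q$ at time $t(i,j)$ has the price $\pi=\mu\lambda_{ij}\Delta B(q_{\mathcal B_j})$, increased by $\kappa G_i(q_{I_i})$ if $j=1$. All other edges have price zero. Define

$$l_e(x,u)=\frac12\min_{\text{edges }(y^-,y^+)}\Big\{\pi(y^-,y^+)+\big|\|x\|^2-y^-\big|+\big|\|u\|^2-y^+\big|\Big\}.\tag{12}$$

Choose $\varrho>0$ so that $0,1,\bar y_1,\dots,\bar y_T$ are $2\varrho$ apart and S1 holds within distance $\varrho$ of $\bar y$ in the maximum norm. As $p\to\infty$, each $Y_t$ shrinks to $\bar y_t$ and all prices tend to zero. We may therefore assume that $Y_t$ is within $\varrho/2$ of $\bar y_t$, that $|\pi|\le\varrho/(4T)$, and that $\kappa\le\varrho/4$. Then $l_e(0,0)=0$, and (12) satisfies A3.

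*The trajectories.* A word $q$ selects one label at each time $t(i,j)$, and hence a path $y^q$ through the layers. Let $M_1$ be twice the Lipschitz constant of $g$ in the maximum norm. By S2 and S3,
$$g(y^q)\ge(\sigma-M_1p^2\kappa)\mathbf 1=0 .$$
So $y^q$ is a prefix. Let $\pmb x^q$ be a trajectory with these squared norms, followed by zeros.

*The cost of an arbitrary trajectory.* Take $\pmb x\in\mathcal S$ and choose a minimizing edge $(y^-_t,y^+_t)$ in (12) at each time. For large $t$ this edge is $(0,0)$. We have
$$2C(\pmb x)=\sum_t\pi(y_t^-,y_t^+)+D,\qquad D=\sum_t\big(|y_t-y^-_t|+|y_{t+1}-y^+_t|\big).$$
With $y^+_{-1}=1$, the triangle inequality gives $D\ge\sum_t|y^-_t-y^+_{t-1}|$.

Suppose $y^-_t$ and $y^+_{t-1}$ lie in different layers at exactly $\ell\ge1$ times. These times divide the sequence into at most $\ell+1$ runs, each with at most $T$ nonzero prices. Hence $2C(\pmb x)\ge\ell\varrho-(\ell+1)\varrho/4\ge\kappa$.

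If there is no such time and the first edge is $(1,0)$, then $2C(\pmb x)=D\ge0$. Call this the deadbeat case.

Otherwise the edges run once through all the layers. If $D\ge\varrho/2$, then $2C(\pmb x)\ge\varrho/4\ge\kappa$. So assume $D<\varrho/2$. Let $z_{ij}=\Delta B(q_{\mathcal B_j})$, where $q$ is the label at the end of the edge entering time $t(i,j)$. The prefix of $\pmb x$ satisfies $g\ge0$ by S1, and it lies within $D+(2+M_1\|\chi\|_\infty)p^2\kappa$ of $\bar y+\Omega z$. By S2, the negative entries of $Lz$ are $O(D+p^2\kappa)$. Therefore
$$\mathbf 1^\top Lz\ge\|Lz\|_1-K_1(D+p^2\kappa),$$
with $K_1$ independent of $p$ and $M_2$. Set $\mu=1/K_1$.

If the rows of $z$ are not all equal, the choice of $B$ gives $|E_j(z)|\ge\Delta$ for some $j$. By S3, $E_j$ vanishes on the kernel of $L$, so $\|Lz\|_1\ge\Delta/K_2$ for a constant $K_2$. For $M_2\ge3K_1K_2$,
$$2C(\pmb x)\ge\mu\mathbf 1^\top Lz-\kappa+D\ge3p^2\kappa-p^2\kappa-\kappa\ge\kappa .$$

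If the rows are equal, then $Lz=0$ and $2C(\pmb x)\ge D-\kappa$. If $y^-_t\ne y^+_{t-1}$ for some $t$, then $D\ge2\kappa$, and again $2C(\pmb x)\ge\kappa$.

In the only remaining case, the edges form a path. Its labels agree on $\mathcal B_j$ in each column $j$ and on $I_i$ in each row $i$. Every element of $I_i$ lies in some block, so all labels are restrictions of one word $q$. The path is $y^q$, and $2C(\pmb x)=\kappa G(q)+D$.

*Conclusion.* All cases give $2C(\pmb x)\ge\kappa\min\{0,\min G\}$, and the deadbeat trajectory has cost at most zero. Using the edges of $y^q$ in (12) gives $2C(\pmb x^q)\le\kappa G(q)\le\kappa$. For $\pmb x^q$, the deadbeat case has $D\ge\varrho$ and the path of another word has $D\ge2\kappa$. So every case other than its own path gives at least $\kappa$, and $2C(\pmb x^q)=\kappa G(q)$. $\Box$

## V. Lower bounds for transient economic performance

For $A=(A_1,\dots,A_s)$ with $A_j\subseteq[p]$, let $H(A,q)$ be the number of indices $j$ with $q_j\in A_j$. Bounds of nearly the following strength appear in [14, Sec. 7]. We include a short proof by sunflowers, a tool used for related lifting theorems in [18].

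**Lemma 5.** Fix $s\ge3$. Suppose $\alpha(A),\phi(q)\in\mathbb R^R_+$ satisfy
$$\big|\langle\alpha(A),\phi(q)\rangle-(H(A,q)-1)^2\big|\le\frac1{8s}\quad\text{for all }A,q.$$
Then $R\ge c\,(p/\log p)^s$ for large $p$, where $c>0$ depends only on $s$.

**Proof of Lemma 5:** We may assume $R\le p^s$. Let $K=\lceil K_s\log p\rceil$ for a large constant $K_s$. A *sunflower* is a set of $K$ words whose entries, in each coordinate, are either all equal or pairwise distinct. By the Erdős–Rado lemma [19], every set of more than $s!K^s$ words contains one.

From each component $\phi_i$, repeatedly subtract the largest possible multiple of the indicator of a sunflower in its support. Each step shrinks the support. Thus $\phi_i$ is a nonnegative combination of at most $p^s$ sunflower indicators, plus a nonnegative remainder supported on at most $s!K^s$ words. Let $Z$ be the union of the supports of the remainders, so that $|Z|\le Rs!K^s$.

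Choose $A$ uniformly at random. Let $\psi(q)$ be $-1$ if $H=0$, $2$ if $H=1$, and $0$ otherwise. Fix a sunflower with $f\ge1$ nonconstant coordinates, and condition on which of its constant entries lie in their sets $A_j$. If one does, then $\psi\ge0$ on the sunflower. If none does, the $K$ values of $\psi$ are independent, lie in $[-1,2]$, and have mean $(2f-1)2^{-f}\ge2^{-s}$. By Hoeffding's inequality, their sum is negative with probability at most $\exp(-2K4^{-s}/9)\le p^{-2s-1}$.

We can therefore fix $A$ such that $\psi$ has a nonnegative sum on every sunflower used, and $|A_j|=(1/2+o(1))p$ for all $j$. Put $M(q)=\langle\alpha(A),\phi(q)\rangle$. Only the remainders can contribute negatively to $\sum\psi M$, and $M\le2$ where $H=0$. Hence
$$\sum_q\psi(q)M(q)\ge-2|Z| .$$
On the other hand, $(1+o(1))(p/2)^s$ words have $H=0$ and $(s+o(1))(p/2)^s$ words have $H=1$. So
$$\sum_q\psi(q)M(q)\le\Big(-1+\frac1{8s}+\frac14+o(1)\Big)(p/2)^s\le-\frac12(p/2)^s .$$
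It follows that $Rs!K^s\ge(p/2)^s/4$. $\Box$

The semidefinite bound uses two published results. A *pseudo-density of degree $2\ell$* is a function $\mathsf D:\{0,1\}^{s'}\to\mathbb R$ with $\mathbb E\,\mathsf D=1$ and $\mathbb E[\mathsf Df^2]\ge0$ for all polynomials $f$ of degree at most $\ell$. All expectations are uniform.

**Lemma 6** ([20]; [14, Thms. 1.12 and 3.1]).

(i) For $s'=2\ell+1$, the nonnegative function $F(z)=\big((\sum_jz_j-s'/2)^2-1/4\big)/s'^2$ on $\{0,1\}^{s'}$ is not a sum of squares of polynomials of degree at most $\ell$.

(ii) For every pseudo-density $\mathsf D$ of degree $2\ell$ and every $\epsilon_0\in(0,1]$, there is $c>0$ with the following property. Let $p\ge2s'$, and let $M(S,z)\in[0,1]$ be a matrix indexed by the $s'$-subsets $S$ of $[p]$ and by $z\in\{0,1\}^p$. If $M$ has a positive semidefinite factorization of size $R$ with $R^2\le c\,(\mathbb EM)(p/\log p)^{\ell}$, then $\mathbb E[\mathsf D(z_S)M(S,z)]\ge-\epsilon_0$.

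The main result can now be proved.

**Theorem 2.** Suppose A1–A3 hold, with any $n\ge1$ and $m\ge2$, and let $\epsilon\to0$.

(i) If $\tau<\theta$, then
$$R_{\rm lin}(\mathcal A,\epsilon)\ge\epsilon^{-(m-1)+o(1)},\qquad R_{\rm psd}(\mathcal A,\epsilon)\ge\epsilon^{-(m-1)/4+o(1)} .$$

(ii) For every $\tau\in(0,1)$,
$$R_{\rm lin}(\mathcal M,\epsilon)\ge\epsilon^{-m+o(1)},\qquad R_{\rm psd}(\mathcal M,\epsilon)\ge\epsilon^{-m/4+o(1)} .$$
For $n=1$, $R_{\rm lin}(\mathcal M,\epsilon)=\epsilon^{-m+o(1)}$.

**Proof of Theorem 2:** By Lemmas 2 and 3, the set stores $k$ numbers, with $k=m-1$ in (i) and $k=m$ in (ii). Fix $r\ge3$ and put $s=kr$. Given $\epsilon$, apply Lemma 4 with $p=\lfloor(c_0/\epsilon)^{1/(r+3)}\rfloor$, where $c_0>0$ is a small constant depending on $s$. Then $\epsilon\le c_0\kappa$.

*Linear certificates.* The function $(H(A,\cdot)-1)^2$ is quadratic in the indicators of $q_j\in A_j$. So a positive multiple of it, with a factor depending only on $s$, is pairwise. Lemma 4 gives a cost for each $A$, and $C^*=0$ for all these costs. Restrict (4) to these costs and to the trajectories $\pmb x^q$. After rescaling, the hypothesis of Lemma 5 holds if $c_0$ is small. Therefore
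$$\liminf_{\epsilon\to0}\frac{\log R_{\rm lin}}{\log(1/\epsilon)}\ge\frac{kr}{r+3}.$$
Letting $r\to\infty$ gives the exponent $k$.

*Semidefinite certificates.* Let $s'=2\ell+1$ be the largest odd number not exceeding $s$. The cone of sums of squares in Lemma 6(i) is closed, so a linear functional separates $F$ from it. Adding a small multiple of the uniform density and normalizing gives a pseudo-density $\mathsf D$ of degree $2\ell$ with $\mathbb E[\mathsf DF]<0$.

For $z\in\{0,1\}^p$, a fixed positive multiple of $q\mapsto F(z_{q_1},\dots,z_{q_{s'}})$ is pairwise. For each $S$, choose a word whose first $s'$ entries list $S$ in increasing order. By Lemma 4, a certificate of size $R$ yields a matrix $M$ with a positive semidefinite factorization of size $R$ and
$$|M(S,z)-F(z_S)|=O(c_0).$$
For small $c_0$, we have $M\le1$, $\mathbb EM\ge\frac12\mathbb EF>0$ and $\mathbb E[\mathsf D(z_S)M]\le\frac12\mathbb E[\mathsf DF]$. Lemma 6(ii), with $\epsilon_0=\min\{1,|\mathbb E[\mathsf DF]|/4\}$, now gives $R\ge c'(p/\log p)^{\ell/2}$ for a constant $c'>0$. Since $\ell\ge(kr-2)/2$, letting $r\to\infty$ gives the exponent $k/4$.

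The last statement follows from Theorem 1(iii). $\Box$

All costs used in this proof have $C^*=0$, and moving straight to the set-point is optimal for them. Large certificates are thus needed even to show that the relaxation saves nothing.

Theorem 2 does not cover methods that adapt their grid or basis to the cost. For arbitrary algorithms, the same embedding gives a conditional bound.

**Theorem 3.** Suppose A1–A3 hold with $n=1$, fixed $N$, and fixed rational $\beta$, $d$ and $\tau<\theta$. Suppose an algorithm receives $m$, $\epsilon$ and a cost of the form (12) with rational data of length $\Lambda$, and computes $C^*$ for $\mathcal A$ within $\epsilon$. If its running time is $f(m)(\Lambda/\epsilon)^{c}$, with $f$ computable and $c$ constant, then $k$-Clique is fixed-parameter tractable. That is, $\mathrm{FPT}=\mathrm W[1]$.

**Proof of Theorem 3:** Given $k\ge3$ and a graph on $[p]$, take $m=k+1$ and $r=1$. The constants in Lemmas 3 and 4 can be chosen rational and computed from $m$, because the budgets are piecewise affine functions with rational coefficients. Add isolated vertices if $p$ is too small for Lemma 4.

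Let $G_i=-1/h^2$ if the two vertices $q_{I_i}$ are adjacent, and $G_i=1/h-1/h^2$ otherwise. Then $C^*=-\kappa/(2h)$ if the graph has a $k$-clique, and $C^*=0$ if it does not. The data of (12) can be listed in time $f_1(m)p^{O(1)}$ for a computable $f_1$, and $\kappa=p^{-4}$. One call with $\epsilon=\kappa/(5h)$ decides the instance. $\Box$

## VI. The application to HVAC systems

Assumption A1 covers the two-zone building of [1] near its set-point $x_s=(24,25)$. The model is
$$x_i^+=0.9940\,x_i+0.0047\,x_j+0.3038-0.0663\,(x_i-T^s)\,u_i,\qquad j\ne i,$$
with $u_i\ge0$ and $u_1+u_2\le3.2$. The parameter table of [1] gives $T^s=15$ and its discretized model prints $16$. The following estimates hold for both values.

Take the ball of radius $0.1$ about $x_s$ as the state and terminal set. For any $x$ and $x^+$ in this ball, the model determines the flow rates uniquely, and
$$0.06<0.0663\,(x_i-T^s)\,u_i<0.48 .$$
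Since $x_i-T^s\ge7.9$, this gives $0<u_i<0.92$, so the input is feasible. In the variables $\tilde x=10(x-x_s)$ and $\tilde u=10(x^+-x_s)$, the building is exactly the plant of A1 with $n=2$. The change of variables is bi-Lipschitz. The tracking cost in A2 is positive definite about the steady state, as [1] requires, although it differs from the one simulated there.

The values $N=5$, $d=10^{-4}$ and $\beta=1$ of [1] give $\theta>0.9999$, far above the value $\tau=0.6$ used there. Theorems 1 and 2 give the following bounds on the exponent of $1/\epsilon$ in $R_{\rm lin}$.

| Constraints | Lower bound | Upper bound |
|---|---|---|
| Monotonic | – | 5 |
| $m=4$, $\tau=0.6$ | 3 | 9 |
| $m=8$, $\tau=0.6$ | 7 | 13 |
| Any $m$, $\tau\ge\theta$ | – | 5 |

The choice $m=8$, which gave the largest savings in [1], is thus provably harder to certify by linear programming than the monotonic scheme. Raising $\tau$ to $\theta$ removes this difficulty. By (7) and Lemma 1, it excludes no trajectory and keeps the same exponential envelope, although the actual closed loop may converge more slowly. These are worst-case statements over Lipschitz costs. They make no claim about the particular power model in [1].

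## VII. Conclusion

For the plant $x^+=u$ with the tracking costs A2, the budgets of the non-monotonic scheme form a memory that linear certificates cannot compress. Below the threshold (5), a cost-independent linear certificate for all Lipschitz costs has exponent between $m-1$ and $m+2n+1$. At and above the threshold, the exponent is at most $2n+1$. For the plain $m$-step decrease on a scalar plant it is exactly $m$. The exact exponent for the full scheme, the factor $1/4$ in the semidefinite bound, and the case of convex economic costs are left open.
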